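\documentclass[a4paper,12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage{algorithm}
\usepackage{algorithmic}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\field}{\mathbb{F}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\range}[2]{[#1..#2]}
\DeclareMathOperator{\gl}{GL}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\proba}{\mathbb{P}}

\begin{document}

\title{The Black Box Complexity of Affine OneMax}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  An Affine OneMax (AOM) function is obtained by applying OneMax after
  an unknown invertible affine map of $\field_2^n$. The black box
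  complexity of this class is shown to be $\Theta(n^2/\log n)$. More
  precisely, it lies between $(1/2-o(1))\,n^2/\log_2 n$ and
  $(1+o(1))\,n^2/\log_2 n$. The number of evaluations needed to learn
  an AOM function exactly is determined up to lower order terms: it is
  $(2+o(1))\,n^2/\log_2 n$. Learning is therefore asymptotically at
  least twice as expensive as maximizing. Both upper bounds are
  attained in polynomial time, by combining Fourier analysis with coin
  weighing. As an application, the complexity of AOM functions built
  from $t$ transvections is determined up to a logarithmic factor for
  every $t$.
\end{abstract}

\section{Introduction}

A test function says most about a search algorithm when the best
possible performance on it is known. Black box complexity
\cite{droste} provides this reference. For a class $\F$ of functions,
$B_\F$ is the smallest worst-case expected number of evaluations that
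a randomized algorithm makes until it evaluates a maximal point. For
the translates of OneMax, the problem amounts to coin weighing
\cite{erdos-renyi,lindstrom,cantor-mills} and the complexity is
$\Theta(n/\log n)$.

Berny \cite{berny} enlarged this class by composing OneMax with
arbitrary invertible affine maps, and called the results Affine OneMax
(AOM) functions. In the experiments of \cite{berny}, the usual
heuristics do no better than random search on a random instance. The
main theorem of that paper shows, with the Kushilevitz-Mansour
algorithm \cite{km}, that an AOM function can nevertheless be learned,
and hence maximized, with $O(n^{10}\log^2 n)$ evaluations. The lower
bound given there is $\Omega(n/\log n)$, and narrowing the gap is
posed as an open problem.

A better upper bound follows from work on the sparse Walsh-Hadamard
transform. Hashing methods \cite{scheibler,amrollahi} recover a
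function with $k$ nonzero Fourier coefficients from $O(kn)$
evaluations, which gives $O(n^2)$ for AOM functions. They extract a
constant number of bits from each evaluation. Recovering general
$k$-sparse functions takes $\Omega(kn/\log k)$ evaluations
\cite{doornmalen}, but bounds on recovery do not apply to
maximization, whose output has only $n$ bits. To our knowledge, the
black box complexity of the class $\F$ of AOM functions was only known
to lie between $\Omega(n/\log n)$ and $O(n^2)$.

We improve both bounds and prove that
\begin{equation*}
  \left(\frac12-o(1)\right)\frac{n^2}{\log_2 n} \le B_\F \le
  (1+o(1))\,\frac{n^2}{\log_2 n} \,.
\end{equation*}
We also prove that $(2+o(1))\,n^2/\log_2 n$ evaluations are necessary
and sufficient for exact learning. Thus no algorithm which learns the
function before maximizing it can be optimal. Our algorithms run in
polynomial time. Their main ingredient is a way of isolating rows:
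once the unknown map is known on a random subspace of dimension
$o(n)$, a small block of its output bits can be computed at any point
at the rate of coin weighing, without paying for the other bits.
Gaussian elimination then needs only half of the matrix.

The lower bound for maximization is inspired by the quadratic
communication lower bounds for linear algebra over finite fields
\cite{sun-wang,li,sherstov}. These already point to the order
$n^2/\log n$, since two players who share the rows of the matrix can
simulate an evaluation with $O(\log n)$ bits. We borrow from them the
use of Fourier analysis on matrices and, from Sherstov and Storozhenko
\cite{sherstov}, the passage to a univariate problem indexed by the
rank. Our proof is direct and treats all rows separately, which yields
the constant $1/2$.

Notation and two standard tools are collected in
Sec.~\ref{sec:general}. The algorithms are presented in
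Sec.~\ref{sec:upper} and the lower bounds in Sec.~\ref{sec:lower}.
Sec.~\ref{sec:tunable} deals with products of transvections, and
Sec.~\ref{sec:conclusion} lists the questions left open.

\section{General case}
\label{sec:general}

Logarithms and entropies are in base 2. We write $L=\log n$ and assume
throughout that $n$ is large enough. Products of bit matrices and bit
vectors are taken over $\field_2$, and $(e_j)$ is the canonical basis.

\paragraph{Definition and basic properties}

Let $\ell(x)$ be the number of ones in $x\in\field_2^n$. The class
$\F$ consists of the functions $f(x)=\ell(Mx+b)$ with
$M\in\gl(n,\field_2)$ and $b\in\field_2^n$. The only maximal point of
$f$ is the solution of $Mx+b=1^n$. Evaluating $f$ is equivalent to
evaluating
\begin{equation*}
  h(x) = n-2f(x) = \sum_{i=1}^n \sigma_i(x) \,, \qquad
  \text{where } \sigma_i(x) = (-1)^{(Mx+b)_i} \,.
\end{equation*}
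Up to their signs, the $\sigma_i$ are distinct characters of
$\field_2^n$. Hence $f$ determines $(M,b)$ exactly up to a permutation
of the rows. At least a quarter of all square bit matrices are
invertible, so
\begin{equation}
  \label{eq:size}
  |\F| = 2^n\,|\gl(n,\field_2)|/n! \ge 2^{n^2-nL} \,.
\end{equation}
To \emph{learn} $f$ is to output a pair $(M,b)$ which represents it.
Once a numbering of the rows is fixed, to \emph{read} a set
$J\subset\range1n$ at a point $x$ is to compute the bits $(Mx+b)_i$
for all $i\in J$.

\paragraph{Fourier analysis}

Let $W$ be an $n\times k$ bit matrix and $a_1,\ldots,a_n$ the rows of
$MW$. For all $x\in\field_2^n$ and $z\in\field_2^k$,
\begin{equation}
  \label{eq:shift}
  h(x+Wz) = \sum_{i=1}^n (-1)^{a_iz}\sigma_i(x) \,.
\end{equation}
Let $Z$ be a $k\times d$ bit matrix. We call $a_iZ$ the \emph{label}
of row $i$, and a set of all rows with a given label a \emph{bucket}.
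By orthogonality of characters, for every row vector
$\lambda\in\field_2^d$,
\begin{equation}
  \label{eq:bucket}
  2^{-d}\sum_{y\in\field_2^d} (-1)^{\lambda y}\,h\bigl(x+W(z+Zy)\bigr)
  = \sum_{i\,:\,a_iZ=\lambda} (-1)^{a_iz}\sigma_i(x) \,.
\end{equation}
The same $2^d$ evaluations thus give one signed sum in each bucket.
This identity underlies the sparse transforms of
\cite{scheibler,amrollahi}.

\paragraph{Coin weighing}

The next lemma is a signed form of the result of Lindstr\"om
\cite{lindstrom} and Cantor and Mills \cite{cantor-mills}. We recall
Lindstr\"om's construction because we need its decoding procedure.

\begin{lemma}
  \label{lem:coins}
  For every $m$, there is a $w(m)\times m$ bit matrix $D$, with
  $w(m)=(2+o(1))\,m/\log m$, such that, for all $m'\le m$, every
  $\sigma\in\{-1,1\}^{m'}$ is determined by the $w(m)$ sums
  $S_r=\sum_{j\le m'}(-1)^{D_{rj}}\sigma_j$. Construction and decoding
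  take time polynomial in $m$.
\end{lemma}

\begin{proof}
  Identify an integer $a$ with the set of positions of the ones in its
  binary expansion, and let $|a|$ be the size of this set. Let $w$ be
  the least integer with $\sum_{a<w}|a|\ge m$. The sum is asymptotic
  to $\frac12 w\log w$, so $w=(2+o(1))\,m/\log m$. Index the rows by
  $r\in\range0{w-1}$ and the columns by $m$ of the pairs $(a,j)$ with
  $a<w$ and $0\le j<|a|$. For each column, choose $2^j$ subsets of $a$
  of odd size, and put $D_{r,(a,j)}=1$ if and only if $r\cap a$ is one
  of them.

  Row $0$ is zero, so $S_0-S_r=2\sum_j D_{rj}\sigma_j$. We therefore
  know the integer vector $Dv$, where $v$ is the $0/1$ vector
  $(1+\sigma)/2$ padded with zeros. The sum
  $\sum_{r\subset a}(-1)^{|r|+1}D_{r,(a',j)}$ equals $2^j$ if $a'=a$.
  It vanishes if $a\not\subset a'$, in particular if $a'<a$. Taking
  the values of $a$ in decreasing order and subtracting the columns
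  already decoded, we obtain $\sum_j 2^jv_{(a,j)}$, hence each
  $v_{(a,j)}$.
\end{proof}

\section{Black box complexity: upper bounds}
\label{sec:upper}

The algorithms start by drawing a uniform $n\times k_2$ bit matrix $W$
and learning $A=MW$. They learn its first $k_0$ columns, then its
first $k_1$ columns, then all of it, each step making the next one
cheaper. The parameters are
\begin{gather*}
  k_0=\lceil 3L\rceil \,, \qquad k_1=\lceil n/L^{4/3}\rceil \,, \qquad
  k_2=\lceil n/L^{2/3}\rceil \,, \\
  p_1=\lceil \tfrac32\log L\rceil \,, \qquad
  p_2=\lceil \tfrac34\log L\rceil \,, \qquad P_s=2^{p_s} \,.
\end{gather*}
Thus $P_1=\Theta(L^{3/2})$ and $P_2=\Theta(L^{3/4})$. For
$s\in\{0,1,2\}$, let $W_s$ and $A_s=MW_s$ consist of the first $k_s$
columns of $W$ and $A$.

\begin{definition}
  For $s\in\{1,2\}$, the first $p_s$ entries of the rows of $A$ divide
  $\range1n$ into $P_s$ \emph{classes of level $s$}, some of which may
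  be empty. The matrix $A$ is \emph{good} if:
  \begin{enumerate}
  \item the rows of $A_0$ are distinct;
  \item for $s\in\{1,2\}$, every class of level $s$ has at most
    $(1+1/L)\,n/P_s$ elements;
  \item for $s\in\{1,2\}$, any set of at most $3n/P_s$ rows of $A_s$
    is linearly independent.
  \end{enumerate}
\end{definition}

\begin{lemma}
  \label{lem:good}
  For every invertible $M$, the matrix $A$ is good with probability
  $1-O(1/n)$.
\end{lemma}

\begin{proof}
  The matrix $A$ is uniformly distributed. The first property fails
  with probability at most $n^22^{-k_0}\le1/n$. By Hoeffding's
  inequality, the second fails at level $s$ with probability at most
  $P_s\exp(-2n/(LP_s)^2)$. A given nonempty set of rows of $A_s$ sums
  to zero with probability $2^{-k_s}$. There are $2^{O(np_s/P_s)}$
  sets of at most $3n/P_s$ rows, and $np_s/P_s=o(k_s)$ for both values
  of $s$. Hence the third property fails at level $s$ with probability
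  at most $2^{-(1-o(1))k_s}$.
\end{proof}

\begin{lemma}
  \label{lem:init}
  Let $A$ be good. With $O(nL)$ evaluations and probability
  $1-O(1/n)$, one can find $(A_0,b)$ up to a permutation of the rows.
  Once $A_0$ is known, $\range1n$ can be read at any point with $n$
  evaluations.
\end{lemma}

\begin{proof}
  Let $a_i$ be the rows of $A_0$. By \eqref{eq:shift}, the function
  $g(z)=h(W_0z)$ on $\field_2^{k_0}$ has Fourier coefficient
  $(-1)^{b_i}$ at $a_i$ and $0$ elsewhere. In particular $\E(g^2)=n$,
  and clearly $|g|\le n$. Evaluate $g$ at $\nu=\lceil32nL\rceil$
  independent uniform points. For each $a\in\field_2^{k_0}$, estimate
  the coefficient at $a$ by the sample mean of $g(z)(-1)^{az}$. Each
  term has variance at most $n$ and is within $2n$ of its expectation.
  By Bernstein's inequality, the error is at least $1/2$ with
  probability at most
  \begin{equation*}
    2\exp\left(-\frac{\nu/4}{2n+2n/3}\right) \le 2\exp(-3L) \le 2n^{-4} \,.
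  \end{equation*}
  There are at most $2n^3$ coefficients, so rounding gives all of them
  with probability at least $1-4/n$.

  Distinct characters are linearly independent over the reals. We can
  therefore select $z_1,\ldots,z_n$ among the at most $2n^3$ points of
  $\field_2^{k_0}$ so that the real matrix $((-1)^{a_iz_j})$ is
  invertible. By \eqref{eq:shift}, the $n$ values $h(x+W_0z_j)$
  determine all $\sigma_i(x)$.
\end{proof}

From now on, the rows are numbered in the order in which
Lemma~\ref{lem:init} returns them. This changes neither $f$ nor the
goodness of $A$.

We would like to apply Lemma~\ref{lem:coins} in all buckets at once.
The obstacle is that the signs $(-1)^{a_iz}$ in \eqref{eq:bucket} can
be prescribed on $o(n)$ rows only. The next lemma chooses the labels
so that the uncontrolled rows stay out of the buckets we use. Each
class is kept out by its own group of label bits, so that no single
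bit has to satisfy many constraints.

\begin{lemma}[Isolation]
  \label{lem:isolation}
  Let $A$ be good, $s\in\{1,2\}$, and $A_s$ known. Let $q\le P_s$, $c$
  and $\mu$ be positive integers. Let $J$ be a set of at most $n/P_s$
  rows which is contained in the union of $q$ classes of level $s$ and
  has at most $\mu$ elements in each. Then $J$ can be read at any
  point with $P_s2^{qc}\,w(m)$ evaluations, where
  \begin{equation*}
    m=\left\lceil\frac{\mu}{(1-2^{-c})\,2^{qc}}\right\rceil \,.
  \end{equation*}
\end{lemma}

\begin{proof}
  Let $K_1,\ldots,K_q$ be the classes and $a_i$ the rows of $A_s$. A
  \emph{tag} is a tuple $(\beta_1,\ldots,\beta_q)$ of vectors of
  $\field_2^c$. For each $j$, there are $(1-2^{-c})2^{qc}$ tags with
  $\beta_j\ne0$. Give each $i\in J\cap K_j$ such a tag
  $(\beta_1(i),\ldots,\beta_q(i))$, using no tag more than $m$ times
  within $K_j$.

  The set $J\cup K_j$ has at most $3n/P_s$ elements, so the
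  corresponding rows of $A_s$ are independent. Hence we can compute a
  $k_s\times c$ matrix $Z_j$ such that
  \begin{equation*}
    a_iZ_j=\beta_j(i) \quad (i\in J) \,, \qquad
    a_iZ_j=0 \quad (i\in K_j\setminus J) \,.
  \end{equation*}
  Let $Z_0$ be the $k_s\times p_s$ matrix which selects the first
  $p_s$ entries of a row, and let $Z=(Z_0\;Z_1\;\cdots\;Z_q)$. This
  matrix has $d=p_s+qc$ columns. The label of a row of $J$ is its
  class followed by its tag.

  Consider the bucket of a row $i\in J\cap K_j$. It is contained in
  $K_j$ because of $Z_0$. It does not meet $K_j\setminus J$ because
  $\beta_j(i)\ne0$. It is therefore a subset of $J\cap K_j$ with at
  most $m$ elements. Number the elements of each such bucket from $1$,
  and let $\pi(i)$ be the number given to $i$.

  Let $D$ be the matrix of Lemma~\ref{lem:coins}. For each of its rows
  $r$, independence again gives a vector $z_r$ with
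  $a_iz_r=D_{r,\pi(i)}$ for all $i\in J$. Apply \eqref{eq:bucket} with
  $W_s$, $Z$ and $z_r$. At the cost of $2^d$ evaluations, we obtain
  $\sum_{i\in B}(-1)^{D_{r,\pi(i)}}\sigma_i(x)$ for every bucket $B$
  which meets $J$. After all $w(m)$ rows, Lemma~\ref{lem:coins}
  determines $\sigma_i(x)$ for all $i\in J$.
\end{proof}

\begin{lemma}
  \label{lem:blocks}
  Let $A$ be good.
  \begin{enumerate}
  \item If $A_1$ is known, then $\range1n$ can be read at any point
    with $O(n/\sqrt L)$ evaluations.
  \item If $A_2$ is known, then one can partition $\range1n$ into
    $S=(1+o(1))P_2$ blocks $J_1,\ldots,J_S$ of size at most $n/P_2$,
    each of which can be read at any point with
    $\gamma=(2+o(1))\,n/(P_2L)$ evaluations.
  \end{enumerate}
\end{lemma}

\begin{proof}
  Let $s\in\{1,2\}$ and $\mu=\lfloor n/P_s^2\rfloor$. Cut every class
  of level $s$ into
  \begin{equation*}
    S=\left\lceil\frac{(1+1/L)\,n}{P_s\mu}\right\rceil=(1+o(1))P_s
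  \end{equation*}
  numbered slices, possibly empty, of size at most $\mu$. Given
  $q\le P_s$, arrange the classes in $\lceil P_s/q\rceil$ groups of at
  most $q$ classes. A block is the union of the slices with a given
  number in a given group. There are $S\lceil P_s/q\rceil$ blocks,
  each of size at most $q\mu\le n/P_s$, so Lemma~\ref{lem:isolation}
  applies to them. If $qc\le L/2$, then $\log m=L-qc-O(\log L)$ and
  reading a block costs
  \begin{equation}
    \label{eq:cost}
    P_s2^{qc}\,w(m) = \frac{(2+o(1))\,n}{P_s\,(1-2^{-c})\,(L-qc)} \,.
  \end{equation}

  For $s=1$, take $q=\lfloor L/2\rfloor$ and $c=1$. There are
  $O(P_1^2/L)$ blocks, each of cost $O(n/(P_1L))$. The total is
  $O(nP_1/L^2)=O(n/\sqrt L)$.

  For $s=2$, take $q=P_2$ and $c=\lceil\log L\rceil$. There are $S$
  blocks. Since $qc=o(L)$ and $2^{-c}=o(1)$, the cost \eqref{eq:cost}
  is $(2+o(1))\,n/(P_2L)$.
\end{proof}

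\begin{theorem}
  \label{thm:upper}
  There are randomized polynomial time algorithms which, for every
  $f\in\F$ and with probability $1-O(1/n)$,
  \begin{enumerate}
  \item learn $f$ with at most $(2+o(1))\,n^2/\log n$ evaluations;
  \item maximize $f$ with at most $(1+o(1))\,n^2/\log n$ evaluations.
  \end{enumerate}
\end{theorem}

\begin{algorithm}
  \caption{Preparation}
  \label{algo:prepare}
  \begin{algorithmic}[1]
    \STATE sample a uniform $n\times k_2$ bit matrix $W$
    \STATE find $A_0$ and $b$ (Lemma~\ref{lem:init})
    \FORALL{$j\in\range{k_0+1}{k_1}$}
    \STATE read $\range1n$ at $We_j$ (Lemma~\ref{lem:init}) and add $b$ to get $Ae_j$
    \ENDFOR
    \FORALL{$j\in\range{k_1+1}{k_2}$}
    \STATE read $\range1n$ at $We_j$ (Lemma~\ref{lem:blocks}, part 1) and add $b$ to get $Ae_j$
    \ENDFOR
    \RETURN the blocks $J_1,\ldots,J_S$ (Lemma~\ref{lem:blocks}, part 2)
  \end{algorithmic}
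\end{algorithm}

\begin{algorithm}
  \caption{Maximization}
  \label{algo:maximize}
  \begin{algorithmic}[1]
    \STATE run Alg.~\ref{algo:prepare}
    \STATE $X_0\leftarrow\field_2^n$
    \FOR{$j=1$ to $S$}
    \STATE read $J_j$ at each point of an affine basis of $X_{j-1}$
    \STATE $X_j\leftarrow\{x\in X_{j-1} : (Mx+b)_i=1 \text{ for all } i\in J_j\}$
    \ENDFOR
    \RETURN the point of $X_S$
  \end{algorithmic}
\end{algorithm}

\begin{proof}
  Both algorithms begin with Alg.~\ref{algo:prepare}. They give up if
  a step cannot be carried out or if the budget computed below is
  exceeded. With probability $1-O(1/n)$, the matrix $A$ is good and
  Lemma~\ref{lem:init} succeeds. Assume this is so. All later steps
  are then deterministic and correct. The preparation costs
  \begin{equation*}
    O(nL)+k_1n+O(k_2n/\sqrt L)=O(n^2/L^{7/6})=o(n^2/L) \,.
  \end{equation*}

  To learn $f$, read every block at $e_1,\ldots,e_n$. Since $b$ is
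  known, this gives the columns of $M$. The cost is
  $nS\gamma=(2+o(1))\,n^2/L$.

  To maximize $f$, run Alg.~\ref{algo:maximize}. The map
  $x\mapsto((Mx+b)_i)_{i\in J_j}$ is affine. Its values on an affine
  basis determine it on $X_{j-1}$, so $X_j$ can be computed by linear
  algebra. The last space $X_S$ consists of the maximal point. Since
  $M$ is invertible,
  $\dim X_{j-1}=|J_j|+\cdots+|J_S|\le(S-j+1)\,n/P_2$. The number of
  readings is thus at most
  \begin{equation*}
    S+\frac{S(S+1)}2\cdot\frac n{P_2}=\left(\frac12+o(1)\right)nP_2 \,.
  \end{equation*}
  Each costs $\gamma$, for a total of $(1+o(1))\,n^2/L$.

  All computations consist of linear algebra on matrices of polynomial
  size, Fourier sums over $O(n^3)$ points, and the decoding of
  Lemma~\ref{lem:coins}. They take polynomial time.
\end{proof}

Any error probability $\delta$ can be reached by taking the most
frequent answer of $O(1+\log(1/\delta)/\log n)$ independent runs, with
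the rows of $(M,b)$ sorted.

\begin{corollary}
  \label{cor:upper}
  $B_\F\le(1+o(1))\,n^2/\log n$.
\end{corollary}

\begin{proof}
  Evaluate the point returned by Alg.~\ref{algo:maximize} and start
  again unless its value is $n$. The expected number of runs is
  $1+O(1/n)$.
\end{proof}

\section{Black box complexity: lower bounds}
\label{sec:lower}

We bound the probability of success on a uniformly random $f\in\F$. By
averaging over the random choices of the algorithm, it is enough to
consider a deterministic algorithm which makes exactly $T$
evaluations. We extend it arbitrarily so that its next search point is
defined after every sequence of values.

This allows us to run it on singular instances too. Let $N=n+1$ and,
for $x\in\field_2^n$, let $\bar x=(x,1)\in\field_2^N$. For an
$N\times N$ bit matrix $R$ with rows $R_1,\ldots,R_N$, put
\begin{equation*}
  f_R(x)=|\{i\in\range1n : R_i\bar x=0\}| \,.
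\end{equation*}
If the first $n$ rows of $R$ form the matrix $(M\;\;b+1^n)$, then
$f_R(x)=\ell(Mx+b)$. The last row has no effect on $f_R$; it will be
used in Theorem~\ref{thm:lower}. A \emph{trace} is a sequence of $T$
values which the algorithm observes on at least one $f_R$.

The first lemma says that, in our range of $T$, an evaluation yields
only about $\frac12\log n$ bits. Bounding entropy by variance is
classical for non-adaptive weighings \cite{pippenger}. To control the
variance along an adaptive run, we combine Pinsker's inequality with
the chain rule, as is done in correlation rounding
\cite{raghavendra-tan}.

\begin{lemma}
  \label{lem:traces}
  The number $\Gamma$ of traces satisfies
  \begin{equation*}
    \log\Gamma\le\frac T2\log\left(2\pi\mathrm{e}\left(\frac{n^3}T+\frac1{12}\right)\right) .
  \end{equation*}
  In particular, if $T=\lfloor\alpha n^2/L\rfloor$ for a constant
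  $\alpha>0$, then $\log\Gamma\le(\alpha/2+o(1))\,n^2$.
\end{lemma}

\begin{proof}
  Choose one matrix for each trace and let $R$ be uniform among the
  chosen matrices. Its trace $Y=(Y_1,\ldots,Y_T)$ has entropy
  $\log\Gamma$. Let $x_j$ be the $j$th search point and $Z_{ji}$ the
  indicator of $R_i\bar x_j=0$, so that $Y_j=\sum_{i\le n}Z_{ji}$. Put
  \begin{equation*}
    \Delta_{ji}=\E(Z_{ji}\mid Y_{\le j})-\E(Z_{ji}\mid Y_{<j}) \,.
  \end{equation*}
  Given $Y_{<j}$, the point $x_j$ is fixed and $Z_{ji}$ depends on
  $R_i$ only. Hence $|\Delta_{ji}|$ is at most the total variation
  distance between the laws of $R_i$ given $Y_{\le j}$ and given
  $Y_{<j}$. By Pinsker's inequality and the chain rule for mutual
  information,
  \begin{equation*}
    \sum_j\E(\Delta_{ji}^2)\le\frac12\sum_j I(R_i;Y_j\mid Y_{<j})
    \le\frac12H(R_i)\le n \,.
  \end{equation*}
  Let $v_j=\E(\Var(Y_j\mid Y_{<j}))$. We have
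  $Y_j-\E(Y_j\mid Y_{<j})=\sum_i\Delta_{ji}$, so
  $v_j\le n\sum_i\E(\Delta_{ji}^2)$ and $\sum_jv_j\le n^3$.

  An integer random variable of variance $v$ has entropy at most
  $\frac12\log(2\pi\mathrm{e}(v+1/12))$: add an independent variable
  uniform on $[0,1]$ and compare with a Gaussian. Apply this bound to
  $Y_j$ given each value of $Y_{<j}$. Since it is concave in $v$, the
  lemma follows from $H(Y)=\sum_jH(Y_j\mid Y_{<j})$ and Jensen's
  inequality.
\end{proof}

\begin{theorem}
  \label{thm:learning}
  Fix $\varepsilon\in(0,2)$. An algorithm which makes at most
  $(2-\varepsilon)\,n^2/\log n$ evaluations learns a uniformly random
  $f\in\F$ with probability at most $2^{-(\varepsilon/2-o(1))n^2}$.
\end{theorem}

\begin{proof}
  The output is determined by the trace, so the probability is at most
  $\Gamma/|\F|$. Apply Lemma~\ref{lem:traces} and \eqref{eq:size}.
\end{proof}

The constant 2 in Theorem~\ref{thm:upper} is therefore optimal.
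Counting outputs does not work for maximization. We will show instead
that an algorithm with few traces cannot tell a uniform matrix $R$
from one of somewhat lower rank, whereas a maximal point would reveal
the difference.

\begin{definition}
  Write a function $\phi:\field_2^{N\times N}\to\mathbb{C}$ as
  $\phi(R)=\sum_U\widehat\phi(U)(-1)^{\langle U,R\rangle}$, where
  $\langle U,R\rangle=\sum_{i,j}U_{ij}R_{ij}$. Its \emph{rank
    polynomial} is
  \begin{equation*}
    Q_\phi(z)=\sum_U\widehat\phi(U)\,z^{\rk U} \,.
  \end{equation*}
  For a polynomial $Q$, let $\|Q\|$ be the sum of the moduli of its
  coefficients.
\end{definition}

\begin{lemma}
  \label{lem:rank}
  The mean of $\phi$ is $Q_\phi(0)$. For every integer $r\ge0$, if $B$
  and $C$ are independent uniform bit matrices of sizes $N\times r$
  and $r\times N$, then $\E(\phi(BC))=Q_\phi(2^{-r})$.
\end{lemma}

\begin{proof}
  We have $Q_\phi(0)=\widehat\phi(0)$. The matrix $BC$ is a sum of $r$
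  independent matrices $uv^\intercal$ with $u$ and $v$ uniform, and
  $\E((-1)^{u^\intercal Uv})=\proba(Uv=0)=2^{-\rk U}$.
\end{proof}

We say that $\phi$ is a \emph{row product} if
$\phi(R)=\prod_{i=1}^Ng_i(R_i)$ for complex functions $g_i$ with
$|g_i|\le1$.

\begin{lemma}
  \label{lem:product}
  If $\phi$ is a row product, then $\|Q_\phi\|\le2^{N+N(N+1)/4}$.
\end{lemma}

\begin{proof}
  We have $\widehat\phi(U)=\prod_i\widehat g_i(U_i)$, where the $U_i$
  are the rows of $U$. Let $V$ be a subspace of $\field_2^N$ of
  dimension $d$. For a coset $K$ of $V$, put
  $\widehat g_i(K)=\sum_{u\in K}\widehat g_i(u)$. These $2^{N-d}$
  numbers are the Fourier coefficients of the restriction of $g_i$ to
  $V^\perp$. Parseval's identity and the Cauchy-Schwarz inequality
  give
  \begin{equation}
    \label{eq:cosets}
    |\widehat g_i(V)|\le1 \,, \qquad
    \sum_{K\ne V}|\widehat g_i(K)|\le2^{(N-d)/2} \,.
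  \end{equation}

  Let $c_i(V)$ be the sum of $\prod_{j\le i}\widehat g_j(U_j)$ over
  all $(U_1,\ldots,U_i)$ whose span is $V$. Thus $c_0(V)$ is $1$ for
  $V=\{0\}$ and $0$ otherwise. The span of $V$ and $U_i$ depends only
  on the coset of $V$ which contains $U_i$. Hence $c_i(V')$ is the sum
  of $c_{i-1}(V)\,\widehat g_i(K)$ over all subspaces $V$ and cosets
  $K$ of $V$ which together span $V'$.

  Put $\rho_d=\prod_{j=d}^{N-1}2^{(N-j)/2}$, with $\rho_N=1$, and
  $\Sigma_i=\sum_V\rho_{\dim V}\,|c_i(V)|$. Fix $V$ of dimension $d$.
  By \eqref{eq:cosets}, the coset $K=V$ contributes at most
  $\rho_d\,|c_{i-1}(V)|$ to $\Sigma_i$. The other cosets, if any,
  raise the dimension by one and together contribute at most
  $2^{(N-d)/2}\rho_{d+1}\,|c_{i-1}(V)|=\rho_d\,|c_{i-1}(V)|$.
  Therefore $\Sigma_i\le2\Sigma_{i-1}$. Since
  $Q_\phi(z)=\sum_Vc_N(V)z^{\dim V}$, we get
  $\|Q_\phi\|\le\Sigma_N\le2^N\rho_0=2^{N+N(N+1)/4}$.
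\end{proof}

\begin{lemma}
  \label{lem:interpolation}
  Let $m\ge1$ and let $Q$ be a polynomial such that
  $\|Q\|\le2^{m(m-1)/2}$ and $|Q(2^{-k})|\le1$ for all
  $k\in\range0{m-1}$. Then, for all $r\ge m$,
  $|Q(2^{-r})-Q(0)|\le216\cdot2^{m-r}$.
\end{lemma}

\begin{proof}
  Let $z_k=2^{-k}$ and let $z$ be complex with $|z|\le2^{-m}$.
  Interpolation at $z_0,\ldots,z_{m-1}$ gives
  \begin{equation*}
    Q(z)=\sum_{k<m}Q(z_k)\prod_{j<m,\,j\ne k}\frac{z-z_j}{z_k-z_j}
    +Q[z_0,\ldots,z_{m-1},z]\prod_{j<m}(z-z_j) \,,
  \end{equation*}
  where the brackets denote a divided difference. We will use
  $\prod_{j\ge1}(1+2^{-j})<3$ and $\prod_{j\ge1}(1-2^{-j})^{-1}<4$,
  together with
  \begin{equation*}
    |z-z_j|\le(1+2^{j-m})\,z_j \,, \qquad
    |z_k-z_j|=(1-2^{-|j-k|})\max(z_j,z_k) \,.
  \end{equation*}
  The $k$th term of the sum has modulus at most
  $48\prod_{k<j<m}2^{k-j}\le48\cdot2^{-(m-1-k)}$, so the sum has
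  modulus at most $96$.

  The divided difference of the monomial of degree $d$ is zero if
  $d<m$. Otherwise it is the complete homogeneous symmetric polynomial
  of degree $d-m$ in $z_0,\ldots,z_{m-1},z$. As $z_0=1$, its modulus
  is at most $\prod_{j=1}^m(1-2^{-j})^{-1}<4$. The remainder thus has
  modulus at most $4\|Q\|\cdot3\cdot2^{-m(m-1)/2}\le12$.

  Hence $|Q|\le108$ on the disc $|z|\le2^{-m}$. The Schwarz lemma,
  applied to $Q-Q(0)$ on this disc, finishes the proof.
\end{proof}

\begin{theorem}
  \label{thm:lower}
  Fix $\varepsilon\in(0,1/2)$. On a uniformly random $f\in\F$, any
  algorithm evaluates the maximal point within its first
  $(1/2-\varepsilon)\,n^2/\log n$ evaluations with probability
  $O(2^{-\varepsilon n/4})$.
\end{theorem}

\begin{proof}
  Let $T=\lfloor(1/2-\varepsilon)\,n^2/L\rfloor$. Call a trace
  successful if it contains the value $n$. If the trace of $R$ is
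  successful, let $x$ be the first search point of value $n$ and put
  \begin{equation*}
    \phi_0(R)=1 \,, \qquad \phi_1(R)=(-1)^{R_N\bar x} \,.
  \end{equation*}
  Otherwise put $\phi_0(R)=\phi_1(R)=0$. Let $Q_0$ and $Q_1$ be the
  rank polynomials of these two functions.

  We first bound their norms. A trace $y$ determines the search points
  $x_1,\ldots,x_T$, and $R$ has trace $y$ if and only if
  $f_R(x_j)=y_j$ for all $j$. Let $\omega$ be a primitive $N$th root
  of unity. As all values lie in $\range0{N-1}$, the indicator of this
  event is
  \begin{equation*}
    N^{-T}\sum_{\theta\in\range0{N-1}^T}\;\prod_{j=1}^T
    \omega^{\theta_j(f_R(x_j)-y_j)} \,.
  \end{equation*}
  Each $f_R(x_j)$ is a sum of functions of single rows, so the
  indicator is an average of row products. The same holds after
  multiplication by $(-1)^{R_N\bar x}$, since $x$ is fixed by $y$.
  Summing over the successful traces and using
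  Lemmas~\ref{lem:traces} and~\ref{lem:product}, we get, for
  $s\in\{0,1\}$,
  \begin{equation*}
    \|Q_s\|\le\Gamma\cdot2^{N+N(N+1)/4}\le2^{(1-\varepsilon+o(1))\,n^2/2} \,.
  \end{equation*}
  Let $m=\lceil(1-\varepsilon/2)\,n\rceil$ and
  $r=\lceil(m+n)/2\rceil$. Since $(1-\varepsilon/2)^2>1-\varepsilon$,
  we have $\|Q_s\|\le2^{m(m-1)/2}$ for large $n$. By
  Lemma~\ref{lem:rank}, $|Q_s(2^{-k})|\le1$ for all $k\ge0$. Hence
  Lemma~\ref{lem:interpolation} gives
  \begin{equation}
    \label{eq:flat}
    |Q_s(2^{-r})-Q_s(0)|\le216\cdot2^{m-r} \,.
  \end{equation}

  Now let $R=BC$ as in Lemma~\ref{lem:rank}. With probability at least
  $1-2^{r-n}$, the first $n$ rows of $B$ span $\field_2^r$. In that
  case $R_N$ is a linear combination of $R_1,\ldots,R_n$, so
  $f_R(x)=n$ implies $R_N\bar x=0$, and $\phi_0(R)=\phi_1(R)$.
  Therefore
  \begin{equation}
    \label{eq:close}
    |Q_0(2^{-r})-Q_1(2^{-r})|\le2\cdot2^{r-n} \,.
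  \end{equation}
  When $R$ is uniform, on the other hand, $R_N$ is independent of the
  trace and $\bar x\ne0$, so $Q_1(0)=0$. Together with \eqref{eq:flat}
  and \eqref{eq:close}, this yields
  \begin{equation*}
    Q_0(0)\le432\cdot2^{m-r}+2\cdot2^{r-n}=O(2^{-\varepsilon n/4}) \,.
  \end{equation*}
  Finally, $Q_0(0)$ is the probability of success for uniform $R$. The
  upper left $n\times n$ block of $R$ is invertible with probability
  at least $1/4$, and conditionally on this event $f_R$ is uniform on
  $\F$. The probability in the theorem is thus at most $4Q_0(0)$.
\end{proof}

\begin{corollary}
  \label{cor:main}
  $(1/2-o(1))\,n^2/\log n\le B_\F\le(1+o(1))\,n^2/\log n$.
\end{corollary}

\begin{proof}
  By Theorem~\ref{thm:lower}, for each fixed $\varepsilon$, every
  algorithm has expected runtime at least
  $(1-o(1))(1/2-\varepsilon)\,n^2/L$ on a uniformly random $f\in\F$.
  The upper bound is Corollary~\ref{cor:upper}.
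\end{proof}

\section{Tunable complexity}
\label{sec:tunable}

For $i\ne j$, the elementary transvection $\tau_{ij}$ adds bit $j$ to
bit $i$. Following \cite{berny}, let $\F_t$ be the class of AOM
functions whose matrix is a product of $t$ elementary transvections.
The upper bounds given there are $O(n^{2t-1})$ for $t\le5$ and the
general bound for larger $t$. We show that the complexity grows
linearly with $t$, up to a logarithmic factor, from $t=n/\log n$ until
it reaches that of $\F$.

\begin{theorem}
  Uniformly for $1\le t\le n^2/\log n$, we have
  $B_{\F_t}=\Omega(n/\log n+t)$ and $B_{\F_t}=O(n+t\log n)$. For
  $t\ge n^2/\log n$, we have $B_{\F_t}=\Theta(n^2/\log n)$.
\end{theorem}

\begin{proof}
  Let $f\ne f'$ be AOM functions. After cancelling the terms common to
  $n-2f$ and $n-2f'$, their difference at a uniform point is $X-X'$,
  where each of $X$ and $X'$ is a sum of $k\ge1$ independent uniform
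  signs. A term of $X$ and a term of $X'$ are orthogonal or opposite,
  so $\E((X-X')^2)\ge2k$. Moreover $\E(X^4)=\E(X'^4)\le3k^2$, so
  $\E((X-X')^4)\le48k^2$. By the Cauchy-Schwarz inequality,
  $\proba(X\ne X')\ge1/12$. Since $|\F_t|\le2^nn^{2t}$, a union bound
  shows that $O(n+t\log n)$ uniform evaluations identify $f$ within
  $\F_t$ with probability at least $1/2$. Repeating until success
  gives the first upper bound. The second follows from
  $\F_t\subset\F$.

  Every point is the unique maximal point of some function of $\F_t$,
  and these functions take $n+1$ values. The decision tree bound of
  \cite[Theorem~2]{droste} gives $\Omega(n/\log n)$ for any such
  class. This suffices when $t$ is bounded, so assume that $t$ exceeds
  a large constant. Patel, Markov and Hayes \cite{patel} proved that,
  for an absolute constant $C$ and all $d\ge2$, every matrix of
  $\gl(d,\field_2)$ is a product of at most $Cd^2/\log d$ elementary
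  transvections. Let $d\le n$ be the largest integer with
  $Cd^2/\log d+4\le t$. The products $\tau_{12}^2$ and
  $(\tau_{12}\tau_{23})^2\tau_{13}$, of lengths 2 and 5, equal the
  identity. A product can thus be lengthened by any number of factors
  greater than 3. Consequently, for every AOM function $g$ in
  dimension $d$, the function $(x,x')\mapsto g(x)+\ell(x')$ on
  $\field_2^d\times\field_2^{n-d}$ belongs to $\F_t$. An algorithm for
  $\F_t$ can then be used to maximize $g$, and
  Corollary~\ref{cor:main} gives
  $B_{\F_t}=\Omega(d^2/\log d)=\Omega(\min(t,n^2/\log n))$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

The black box complexity of AOM functions is $\Theta(n^2/\log n)$,
which is larger by a factor of order $n$ than that of OneMax. Exact
learning takes $(2+o(1))\,n^2/\log_2n$ evaluations, and maximization
asymptotically at most half as many. Both bounds are reached in
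polynomial time.

We have not determined the leading constant for maximization. It lies
in $[1/2,1]$ and we expect it to be 1; the factor $2^{N(N+1)/4}$ in
Lemma~\ref{lem:product} accounts for the whole gap. A logarithmic gap
also remains for the classes $\F_t$. Finally, the error terms in
Theorem~\ref{thm:upper} decrease slowly. In the dimensions used for
benchmarking, Lemma~\ref{lem:init} alone, which learns $f$ with
$n^2+O(n\log n)$ evaluations, is the more practical method. It would
be useful to have an algorithm which gains the logarithmic factor at
such sizes.

\end{document}
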